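# Learning Morphology in Both Directions – The Price of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological transformation is used both to generate words and to analyze them. We ask whether a homomorphism can be learned efficiently when it is unambiguous, i.e., when no word has two analyses. The answer depends on the lookahead needed for the analysis.

Homomorphisms with deciphering delay $d$ can be learned in both directions, in polynomial time, within $n^{2d+3}(2+\log_2 k)$ errors. Here $n$ is the size of the input alphabet and $k$ is the length of the longest example. This is so although finding a consistent homomorphism is NP-hard already for $d=0$. Unambiguity alone is not enough: if local pseudorandom generators exist, the exponent must grow with $d$, and injective homomorphisms cannot be learned efficiently in either direction.

## 1 Introduction

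In Koskenniemi's Two Level Morphology [8], a finite state transducer relates the lexical form of a word to its surface form. A speaker runs the transducer forwards, and a listener runs it backwards. Itai [7] studied how such a transducer can be learned with a bounded number of errors, and isolated the case of a deterministic transducer with one state, i.e., a homomorphism. The only difficulty left in this case is that the examples do not show where the image of one letter ends and the next begins.

For a one letter output alphabet, Itai showed that $n$ errors suffice in polynomial time, while avoiding all unnecessary errors is NP-hard. For larger alphabets his algorithm makes $O(k^n)$ errors, and its time is exponential in $n$. Littlestone's halving algorithm [11] reduces the errors to $O(n\log k)$, but not the time. Itai closed by asking for natural restrictions under which learning is tractable.

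We approach this from the listener's side. The listener can recover the lexical form only if the homomorphism is injective. Does this property make the homomorphism learnable, and can the listener's task be learned as well as the speaker's?

We show that both tasks are tractable if each lexical letter can be recognized after a bounded lookahead. The student does not find the homomorphism. It builds a small graph, and each error adds structure to the graph, merges two vertices, or halves the length of an arc. We then show that the bound on the lookahead cannot be dropped. Itai's hardness proof for transducers hides a computation in the states. An injective homomorphism has no hidden states and may not discard any of its input, so the computation has to be hidden in the alignment alone.

The closest earlier work on the positive side concerns the words on which homomorphisms agree. Choffrut and Karhumäki [3] proved that every language has a finite test set for homomorphisms of bounded delay. Ciobanu and Logan [4] described the set on which given marked homomorphisms agree by cutting words at their longest common prefixes. The idea that bounded delay permits only few kinds of branching comes from this line of work, which does not treat errors or unknown homomorphisms. Our graph operations resemble Stallings' foldings [13]. Common prefixes of outputs are also used by Oncina, García and Vidal [12], who identify subsequential transducers in the limit. On the negative side, Fraenkel and Klein [6] showed that several versions of guessing a prefix code are NP-complete, and Daniely and Vardi [5] derived many hardness results from the assumption that we use.

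Section 2 defines the model. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 lists some open problems.

## 2 The Model

We first describe the transformations, and then the learning game.

### 2.1 Unambiguous Homomorphisms

Let $h:\Sigma^*\to\Gamma^*$ be a homomorphism and let $n=|\Sigma|$. We write $\|h\|$ for the bit length of the table of $h$, and $\varepsilon$ for the empty word.

The homomorphism has *delay* $d$ if it erases no letter and, whenever $x,x'\in\Sigma^{d+1}$ begin with different letters, neither of $h(x),h(x')$ is a prefix of the other. This is the usual notion of deciphering delay at most $d$ [2].

Delay 0 means that the images of the letters form a prefix code. The homomorphism $A\mapsto a$, $B\mapsto ab$ has delay 1 but not delay 0. Every homomorphism of finite delay is injective.

### 2.2 The Bounded Error Model

We use the game of [7, 11], with two kinds of rounds. The teacher chooses an injective $h$, and may mix the two kinds freely.

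1. In a *generation* round the teacher presents $v\in\Sigma^*$, and the correct answer is $h(v)$.
2. In an *analysis* round the teacher presents $w\in\Gamma^*$. The correct answer is the word $v$ with $h(v)=w$, or $\bot$ if there is no such word.

After an error the teacher gives the correct answer. Let $\|E\|$ be the bit length of the training sequence, and let $k\ge1$ bound the length of every word in it. A student runs in *polynomial time* if its time is polynomial in $\|E\|$.

The student may also answer $\bot$ in a generation round, which counts as an error. A student is *cautious* for a class if, for every target in the class, all its answers other than $\bot$ are correct (compare [10]).

## 3 Learning with Bounded Delay

**Theorem 1:** *Given $d$, a cautious student can learn the homomorphisms of delay $d$, in both directions, within*
$$n^{2d+3}(2+\log_2 k)$$
*errors. Its time is polynomial in $\|E\|+d$.*

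We describe the student in Section 3.1 and count its errors in Section 3.2.

### 3.1 A Polynomial Algorithm

A *type* is an unordered pair $\tau=\{x,x'\}$ of words of $\Sigma^{d+1}$ with different first letters. Let $z_\tau$ be the longest common prefix of $h(x)$ and $h(x')$. There is one additional type $\circ$, with $z_\circ=\varepsilon$. Altogether there are at most $n^{2d+2}$ types. The student does not know the words $z_\tau$.

A *fact* is a triple $(\tau,u,\sigma)$, where $\tau,\sigma$ are types and $u\in\Sigma^*$. Its *value* is the element
$$z_\tau^{-1}\,h(u)\,z_\sigma$$
of the free group over $\Gamma$. A fact is *known* if the student has computed its value. Thus an example $(v,w)$ makes $(\circ,v,\circ)$ known.

The value of $(\tau,uu',\rho)$ is the product of the values of $(\tau,u,\sigma)$ and $(\sigma,u',\rho)$. Hence any two of these three values give the third. The following lemma provides one more deduction.

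**Lemma 1:** *Let $\rho=\{x,x'\}$ be a type. From the values of $(\tau,pxu,\sigma)$ and $(\tau,px'u',\sigma')$ one can compute the values of $(\tau,p,\rho)$ and $(\rho,xu,\sigma)$.*

**Proof:** Let $g,g'$ be the given values. Write $h(xu)z_\sigma=z_\rho y$ and $h(x'u')z_{\sigma'}=z_\rho y'$. Neither of $h(x),h(x')$ is a prefix of the other, so $y$ and $y'$ are nonempty words with different first letters. Therefore $y^{-1}y'$ is the reduced form of $g^{-1}g'$, and $y$ can be read from it. The required values are $gy^{-1}$ and $y$. □

The student keeps a directed graph with the following properties.

* The vertices are disjoint sets of types. If $\tau,\sigma$ belong to the same vertex then $(\tau,\varepsilon,\sigma)$ is known. We may therefore name a vertex by any of its members.
* Each arc is a known fact $(\tau,u,\sigma)$ with $u\ne\varepsilon$. It leads from $\tau$ to $\sigma$ and has *label* $u$.
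* Each type $\sigma$ in the graph has a *continuation*, which is a known fact $(\sigma,u,\sigma')$ with $|u|\ge d$. It need not be an arc.

Initially the only vertex is $\{\circ\}$, and there are no arcs. The continuation of $\circ$ is not needed before the first error. It is then set to $(\circ,v^d,\circ)$, where $v$ is the lexical word of that error.

The graph *accepts* $v$ if $v$ is the label of a walk from $\circ$ to $\circ$. The values along such a walk multiply to $h(v)$. In a generation round the student answers $h(v)$ if $v$ is accepted. In an analysis round it answers an accepted word whose walk has value $w$, if there is one. In all other cases it answers $\bot$.

This student is cautious, and each error yields an example $(v,h(v))$ with $v$ not accepted. In particular $v\neq\varepsilon$. The student adds the arc $(\circ,v,\circ)$ and applies the following rules to pairs of distinct arcs for as long as possible. In the rules $p\ne\varepsilon$.

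1. Given $(\tau,p,\sigma)$ and $(\tau,p,\sigma')$, merge the vertices of $\sigma$ and $\sigma'$ if they differ, and delete one of the arcs.
2. Given $(\tau,p,\sigma)$ and $(\tau,pu,\sigma')$ with $u\ne\varepsilon$, replace the second by $(\sigma,u,\sigma')$.
3. Given $(\tau,p,\sigma)$ and $(\tau',up,\sigma)$ with $u\ne\varepsilon$, replace the second by $(\tau',u,\tau)$.
4. Given $(\tau,pu,\sigma)$ and $(\tau,pu',\sigma')$, where $u,u'$ are nonempty and begin with different letters, replace both by $(\tau,p,\rho)$, $(\rho,u,\sigma)$ and $(\rho,u',\sigma')$, for the type $\rho$ defined below.

In Rules 1–3 the new values are obtained by cancellation. In Rule 4, extend the two arcs by the continuations of $\sigma$ and $\sigma'$. Each extended fact has at least $d+1$ letters after $p$. Let $x,x'$ be the first $d+1$ of them, and let $\rho=\{x,x'\}$. Lemma 1 gives the value of $(\tau,p,\rho)$, and cancellation gives the other two values. If $\rho$ is not yet in the graph, it becomes a new vertex, and the second fact given by Lemma 1 becomes its continuation.

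**Example 1:** *Let $d=0$, and regard each morpheme as one letter. From* (JUMP ED, jumped) *and* (JUMP ER, jumper)*, Rule 4 creates arcs labelled* JUMP, ED, ER*, with values* jumpe, d, r*. The student does not decide which morpheme the* e *belongs to. After* (WALK ED, walked)*, Rule 3 creates an arc* WALK *with value* walke*. The student can now both generate and analyze* walker. □

We next bound the time. Each rule decreases the total length of the labels, so the rules are applied at most $\|E\|$ times in the whole game. No label is longer than $k$. A new continuation is longer than some older one by at most $k$, so no continuation is longer than $k(d+\|E\|)$. Every letter involved occurs in an example, and so has an image of length at most $k$. Hence all values have polynomial length.

When no rule applies, the labels of the arcs leaving a vertex begin with different letters. Generation is therefore a deterministic scan.

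In analysis, a walk from $\circ$ to $\circ$ with value $w$ has at most $|w|$ arcs, because $h$ erases no letter. Unroll the graph to depth $|w|$, spell out the values symbol by symbol, and attach a path spelling $w^{-1}$ to each copy of $\circ$. In this acyclic graph we need a path, from the first copy of $\circ$ to the end of an attached path, whose symbols cancel completely. The words that cancel completely form a context-free language, so the usual dynamic programming over pairs of nodes finds such a path in polynomial time.

### 3.2 The Number of Errors

Consider the graph between rounds. Let $\lambda(\tau,c)$ be the length of the label that leaves the vertex of $\tau$ and begins with $c$. If there is no such label, or $\tau$ is not in the graph, let $\lambda(\tau,c)=\infty$.

Each rule turns every arc into a walk with the same label and the same (possibly merged) ends. Hence accepted words remain accepted, and no $\lambda(\tau,c)$ ever increases.

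**Lemma 2:** *At each error, either two vertices are merged, or some $\lambda(\tau,c)$ becomes finite, or some finite $\lambda(\tau,c)$ drops to at most half its value.*

**Proof:** Let $G$ and $G'$ be the graphs before and after the round, and suppose that no vertices were merged. Since $G'$ accepts a word that $G$ does not, it has an arc that is not in $G$. Let $e'$ be such an arc with the shortest label. Suppose that it leaves $\tau$ and that its label begins with $c$.

If $\lambda(\tau,c)$ was infinite we are done. Otherwise $G$ has an arc $e\ne e'$ that leaves $\tau$ and begins with $c$. In $G'$ the arc $e$ has become a walk. This walk starts with $e'$, and since $e\ne e'$ it has at least two arcs.

Let $f$ be the last arc of the walk. Then $f$ and $e$ enter the same vertex, and the label of $f$ is a proper suffix of that of $e$. Rule 3 did not apply to $G$, so $f$ is not in $G$. By the choice of $e'$, the lengths of the labels satisfy $|f|\ge|e'|$. Therefore $|e|\ge|e'|+|f|\ge2|e'|$. □

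**Proof of Theorem 1:** There are fewer than $n^{2d+2}$ merges. There are at most $n^{2d+3}$ numbers $\lambda(\tau,c)$. Each becomes finite at most once, and is then halved at most $\log_2k$ times. Lemma 2 gives the bound. □

In the terminology of [7] this bound is example sensitive. If we give up caution, it can be made to depend on the target alone.

**Corollary 1:** *For fixed $d$, the homomorphisms of delay $d$ can be learned in both directions, in polynomial time, within $O(n^{2d+3}\|h\|+\|h\|^2)$ errors.*

**Proof:** Before each round, let $k$ be the maximum of 1 and the lengths of the words in the earlier rounds. The student looks for the least $\ell\le\log_2k$ such that some injective homomorphism with an $\ell$-bit table is consistent with those rounds. There are $O(k)$ tables to try, and injectivity can be tested in polynomial time [2]. If $\ell$ exists, the student gives the most common answer of the consistent injective $\ell$-bit tables. Otherwise it passes the round to the student of Theorem 1, which sees only such rounds.

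In the first case $\ell\le\|h\|$, and an error eliminates at least half of the tables that voted. Thus each $\ell$ accounts for at most $\ell+1$ errors.

The second case occurs only while $k<2^{\|h\|}$. So all such rounds, except possibly the last, involve only words shorter than $2^{\|h\|}$. They account for at most $n^{2d+3}(2+\|h\|)+1$ errors. □

### 3.3 Learning within the Minimum Number of Errors

Itai's problem TWO HOMOMORPHISMS asks whether two homomorphisms that are consistent with given examples can differ on a given word. Restricting the delay does not make it easy (see [6] for related results).

**Theorem 2:** *TWO HOMOMORPHISMS is NP-hard even on instances for which a consistent homomorphism exists and all consistent homomorphisms have delay 0.*

**Proof:** We reduce from 3-colorability of a connected graph with at least one edge. Both alphabets contain two brackets, and two examples force each bracket to be mapped to itself. Each vertex $i$ has an input letter $x_i$ and output letters $i_0,i_1,i_2,i_3$.

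For an edge $ij$, let $B_1,\dots,B_7$ be the blocks $[i_a][j_b]$ in which either $a=b=0$, or $a,b$ are distinct and nonzero. Give two examples of the form
$$\bigl(\,p\,[x_i][x_j]\,q,\ \ \gamma_0B_1\gamma_1\cdots B_7\gamma_7\,\bigr),$$
each with its own new letters $p,q,\gamma_0,\dots,\gamma_7$.

The image of $[x_i][x_j]$ occurs in both outputs, so it lies within a block. It contains four brackets, so it is the whole block. Hence the consistent homomorphisms correspond to the all-zero coloring and the proper 3-colorings. In each of them the images of different letters begin with different symbols. Two of them differ on $x_1$ iff the graph is 3-colorable. □

### 3.4 Discussion

If the blocks $[i_0][j_0]$ are omitted, the same proof shows that finding a consistent homomorphism is NP-hard. Thus the tradeoff that Itai found for one output letter also holds for prefix codes. The student of Theorem 1 sometimes answers $\bot$ when the examples already determine the answer. By Lemma 2, the teacher can make it pay for this only a limited number of times.

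## 4 Learning Unambiguous Homomorphisms

We now show that the exponent in Theorem 1 must depend on $d$. For $s\in\{0,1\}^m$ and $i=(i_1,\dots,i_r)\in\{1,\dots,m\}^r$, write $s[i]=(s_{i_1},\dots,s_{i_r})$.

**Theorem 3:** *For every $F:\{0,1\}^r\to\{0,1\}$, $r\ge1$, there is a $d$ with the following property. For every $m$ there are an alphabet $\Sigma$, homomorphisms $h_s:\Sigma^*\to\{0,1\}^*$ of delay $d$ for $s\in\{0,1\}^m$, and words $v_i\in\Sigma^d$ and $W_i^0\ne W_i^1$ that do not depend on $s$, such that for all $s$ and $i$:*

1. *$h_s(v_i)=W_i^{F(s[i])}$.*
2. *$W_i^{1-F(s[i])}$ has no analysis under $h_s$.*

*For fixed $F$ these words are computable in time polynomial in $m$. Moreover, $|\Sigma|$, $\|h_s\|$ and the lengths of the words are $O(m^{42})$, where only the constant factor depends on $F$.*

The proof has three parts. We first compute $F$ by concatenation. This computation consults the positions $i_1,\dots,i_r$ many times, and an injective homomorphism has to record in its output which position was consulted each time. The second part arranges these records so that they do not reveal the alignment. The third part assembles the homomorphism.

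### 4.1 Computing by Concatenation

A *condition* is one of $1$, $y_j$, $1-y_j$, where $y_1,\dots,y_r$ are Boolean variables. A *program* is a product $\gamma_1^{\pi_1}\cdots\gamma_T^{\pi_T}$, where $\gamma_t\in\{a,b\}$ and the $\pi_t$ are conditions. Each assignment turns it into a word. These are programs in the sense of Barrington [1], but over a free monoid, where nothing cancels. A word raised to a condition is a program in the obvious way.

We use a padded version of the Thue–Morse substitution,
$$\mu(a)=a^Nba,\qquad \mu(b)=a^{N+1}b=a\,\mu(a)\,a^{-1}.$$
We also use the following identity in the free group. It holds for $\pi_t\in\{0,1\}$ and integers $\ell_0=0,\ell_1,\dots,\ell_T$, since the powers of $a$ telescope:
$$\prod_{t=1}^T a^{\ell_t-\ell_{t-1}}\bigl(a^{-\ell_t}Y_t\,a^{\ell_t}\bigr)^{\pi_t}=\Bigl(\prod_{t=1}^TY_t^{\pi_t}\Bigr)a^{\ell_T}.\tag{1}$$

**Lemma 3:** *For every $r$ there are distinct words $u_0,u_1$ of equal length such that every $F:\{0,1\}^r\to\{0,1\}$ has a program with output $u_{F(y)}$.*

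**Proof:** For $r=0$ take $u_0=a$ and $u_1=b$. Suppose that the lemma holds for $r-1$. Fix a program for each function of $r-1$ variables, and let $N$ exceed all their lengths. Put $C=\mu(a)^{|u_0|+1}$.

Let $\Pi=\prod_t\gamma_t^{\pi_t}$ be one of these programs, and let $z$ be $y_r$ or $1-y_r$. Put $\delta_t=z$ if $\gamma_t=b$, and $\delta_t=0$ otherwise, with $\delta_0=0$. Define
$$\Pi^{[z]}=\Bigl(\prod_{t=1}^T a^{1+\delta_t-\delta_{t-1}}\bigl(a^{N-t}ba^{1+t}\bigr)^{\pi_t}\Bigr)\,a^{1-\delta_T}\,a^{N-T-1}ba.$$
Each exponent $1+\delta_t-\delta_{t-1}$ is $1$, $1+z$ or $1-z$, so this is a program.

Apply (1) with $\ell_t=t+\delta_t$ and $Y_t=a^{\delta_t}\mu(a)a^{-\delta_t}$. It shows that the output of $\Pi^{[z]}$ is $\bigl(\prod_tY_t^{\pi_t}\bigr)\mu(a)$. Suppose that $\Pi$ outputs $u_\beta$. If $z=1$ then $Y_t=\mu(\gamma_t)$, and $\Pi^{[z]}$ outputs $\mu(u_\beta a)$. If $z=0$ then $Y_t=\mu(a)$, and it outputs $C$.

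Now let $\Pi_0,\Pi_1$ be the programs for the restrictions of $F$ to $y_r=0$ and $y_r=1$. For both values of $y_r$, the program
$$C^{1-y_r}\;\Pi_0^{[1-y_r]}\;\Pi_1^{[y_r]}\;C^{y_r}$$
outputs $C\mu(u_{F(y)}a)C$. The two words $C\mu(u_\beta a)C$ are distinct, have equal length, and do not depend on $F$. □

We need a form of the lemma in which every instruction writes something.

**Corollary 2:** *For every $F$ there are $M\ge2$, conditions $\pi_1,\dots,\pi_T$, integers $0<o_t<M$, and distinct words $w_0,w_1$ with the following property. Let instruction $t$ write $a$ when $\pi_t=0$, and $a^{o_t}ba^{M-o_t}$ when $\pi_t=1$. Then the $T$ instructions together write $w_{F(y)}$.*

**Proof:** Take the program of Lemma 3, and a new $N$ larger than its length $T$. Apply (1) with $\ell_t=t$ and $Y_t=\mu(\gamma_t)$. The factors on the left are the instructions, with $M=N+2$. The right side is $w_{F(y)}$, where $w_\beta=\mu(u_\beta)a^T$. □

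### 4.2 Placing the Records

We shall replace the letter $a$ by a word $Q$ that records $i_1,\dots,i_r$. An instruction must then write either one copy of $Q$ or $M$ copies. To keep the alphabet small, this work must be divided among input letters, each of which mentions only a constant number of the $i_j$. The next lemma provides the division. The set $A_j$ will be the places of $i_j$ in $Q$, and $A'_j$ its places in $Q^M$.

**Lemma 4:** *Let $r\ge1$ and $M\ge2$. There are finite sets $A_1,\dots,A_r\subset[0,1)$ such that*
$$0\in A_j\subseteq A_j':=\{x\in[0,1): Mx \bmod 1\in A_j\},$$
*and every $x\in A'_j\setminus A_j$ can be given an anchor in $A_j$, so that the following holds. Say that $(\alpha,j)$ covers a point if the point lies in the closed interval between $\alpha$ and some $x\in A'_j\setminus A_j$ whose anchor is $\alpha$. Then no point is covered by more than four pairs.*

**Proof:** We work with words over the digits $0,\dots,M-1$. Call a word *periodic* if it has a period of at most $r$.

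*Markers.* We first construct a set of words of equal length, called *markers*, such that:

* (i) distinct occurrences of markers in a word start more than $r$ positions apart;
* (ii) every sufficiently long word contains a marker or a periodic factor of length $3r$.

This is Krieger's marker argument [9]. List the nonperiodic words of length $3r$. Given a two-sided infinite sequence, go through the list, and mark the start of each occurrence of the current word unless a position within distance $r$ was marked at an earlier stage. Two occurrences of the same nonperiodic word are more than $r$ apart. Hence so are any two marked positions.

Since the list is finite, there is an $R$ such that the digits within distance $R$ of a position determine whether it is marked. The markers are the words of length $2R+1$ whose center is marked. This gives (i). Every nonperiodic factor of length $3r$ starts within distance $r$ of a marked position, which gives (ii).

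*The sets.* A word is *$j$-forbidden* if it consists of $j$ arbitrary digits followed by a marker (the first kind), or if it is periodic of length $2r+j$ (the second kind). Let $I_j$ be the set of words with no $j$-forbidden factor. It is closed under taking factors, and by (ii) it is finite. Writing fractions in base $M$, define
$$A_j=\{0.uc:\ u\in I_j,\ c\text{ a digit}\}.$$
Then $0\in A_j$, and $A'_j$ consists of the numbers $0.c_0uc$ with $u\in I_j$ and $c_0,c$ digits. We have $A_j\subseteq A'_j$: if $u\neq\varepsilon$ split off its first digit, and if $u=\varepsilon$ append the digit 0.

*The anchors.* Let $x=0.c_0uc\notin A_j$, where $u\in I_j$. Then $c_0u\notin I_j$. Let $f$ be the shortest prefix of $c_0u$ that is not in $I_j$. A forbidden factor of $f$ cannot lie inside $u$, so $f$ itself is $j$-forbidden. The proper prefixes of $f$ are in $I_j$, and so $0.f\in A_j$.

If $f$ is of the first kind, the anchor of $x$ is $0.f$. Every point between $x$ and its anchor has an expansion that begins with $f$.

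Otherwise, let $g$ be the digit that continues the least period of $f$, and let $c'$ be the digit that follows $f$ in $c_0uc$. If $c'=g$ then $c_0u=f$, since otherwise $u$ would contain the last $2r+j$ digits of $fg$, which are periodic. There are two cases.

* If $c'\le g$, then $0.f<x\le0.fg$. The anchor is $0.f$. Every point between $x$ and its anchor has an expansion that begins with $f$ followed by a digit smaller than $g$.
* If $c'>g$, the anchor is $0.f+M^{-|f|}$. Every point between $x$ and its anchor has an expansion that begins with $f$ followed by a digit larger than $g$.

In the second case we must check that the anchor is in $A_j$. The digit $g<M-1$ occurs in $f$. So $f$ consists of a proper prefix $f_0\in I_j$, a digit $c_1<M-1$, and a possibly empty run of the digit $M-1$. The anchor is $0.f_0(c_1+1)\in A_j$.

*The count.* A point has at most two expansions. It suffices to show that each expansion accounts for at most one covering pair of each kind.

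For the first kind, a marker starts at digit $j+1$ of the expansion. By (i) this determines $j$, and hence $f$ and the anchor.

For the second kind, $j$ determines $f$, and the next digit determines the anchor. Suppose that two indices $j<j'$ occur, with words $f,f'$ of least periods $p,p'\le r$. Let $l=|f|>2r$, and let $\xi_1\xi_2\cdots$ be the expansion. Since $|f'|>l$,
$$\xi_{l+1}=\xi_{l+1-p'}=\xi_{l+1-p'-p}=\xi_{l+1-p}.$$
Thus the digit after $f$ is $g$, a contradiction. □

### 4.3 The Homomorphisms

**Proof of Theorem 3:** Take the instructions of Corollary 2 and the sets of Lemma 4. They depend only on $F$.

*Steps.* A *step* is a triple $(t,\alpha,j)$ with $1\le t\le T$, $1\le j\le r$ and $\alpha\in A_j$. Number the steps $1,\dots,d$ in lexicographic order; this defines $d$. Each step $e=(t,\alpha,j)$ has a *variable* $\iota_e\in\{1,\dots,m\}$ and a *tag* $(j,\iota_e)$. Tags will be output symbols.

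If $\pi_t$ involves $y_j$, call $e=(t,0,j)$ the *control step* of instruction $t$. The instruction is *on* if $\pi_t=1$ when $y_j=s_{\iota_e}$. An instruction whose condition is constant is always on.

For instruction $t$, list all pairs $(x,j)$ with $x\in A'_j$ in lexicographic order. Insert $b$ before the first pair with $x\ge o_t/M$. The entries of this list are written as follows.

* A pair with $x\in A_j$ is always written, as the tag of step $(t,x,j)$.
* A pair with $x\notin A_j$ is written as the tag of step $(t,\alpha,j)$, where $\alpha$ is the anchor of $x$. These pairs and $b$ are *optional*: they are written only if the instruction is on.

The *output* of a step is its own tag, followed by whichever optional entries are written before the next step. Note that all optional entries of an instruction come after its control step.

Given $i$, the *uniform assignment* gives the value $i_j$ to the variable of every step $(t,\alpha,j)$. Let $Q_i$ be the word of tags obtained under this assignment from the pairs with $x\in A_j$. The set $A'_j$ consists of $M$ scaled copies of $A_j$. So instruction $t$ writes $Q_i$ when it is off, and $Q_i^{o_t}bQ_i^{M-o_t}$ when it is on. The total output is therefore $w_{F(s[i])}$, with $Q_i$ in place of $a$.

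*Live variables.* The variable of step $e'$ is *live* on the smallest interval of steps that contains $e'$ and all steps having an optional entry anchored at $e'$. The variable of a control step is live throughout its instruction. For fixed $s$, the output of a step depends only on the variables that are live at it.

At most ten variables are live at a step $e=(t,\xi,j)$. Two of them are its own and that of the control step. Any other belongs to a step $e'=(t,\alpha,j')$ of the same instruction. If $e'<e$, an entry anchored at $e'$ comes after the tag of $e$, so $(\alpha,j')$ covers $\xi$. If $e'>e$, an entry anchored at $e'$ comes before step $e+1$, so $(\alpha,j')$ covers the point of step $e+1$. By Lemma 4, each case contributes at most four variables.

*Letters and paths.* A letter of $\Sigma$ is a step together with values for its live variables. A *state* is a number $e\in\{0,\dots,d\}$ together with values for the variables that are live at both $e$ and $e+1$. For $e=0$ and $e=d$ there are no such variables, and we get the *initial* and the *final* state. There are $O(m^{10})$ letters and states.

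A letter of step $e$ has a *source* state numbered $e-1$ and a *target* state numbered $e$. A *path* is a nonempty word in which the target of each letter is the source of the next. A path has at most $d$ letters. Each variable is live on an interval, so a path never gives it two different values. Let $v_i$ be the path of length $d$ defined by the uniform assignment.

We claim that, for fixed $s$, *a path is determined by its two end states and its output.* The end states tell us which steps the path traverses. They also give every variable that is live on the path but belongs to a step outside it. The other variables are read from the output, from left to right. The first symbol written by a step gives its variable. If the step has optional entries, then its control step, if any, is not later than it. So we already know whether the instruction is on, and hence where the output of the next step begins. This proves the claim.

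*The images.* Enumerate the states as $1,\dots,S$. Put $\nu(q)=q+2Sq^2$ and $K=\nu(S)$. For $q\ne p$, the difference $\nu(q)-\nu(p)$ is nonzero and determines both $q$ and $p$. Indeed, its residue modulo $2S$ gives $q-p$, and division by $q-p$ then gives $q+p$.

Let $\#$ be a new symbol. A letter with source $p$, target $q$ and output $\gamma_1\cdots\gamma_l$ (where $l\geq1$) is mapped by $h_s$ to
$$\#^{K-\nu(p)}\,\gamma_1\,\#^K\,\gamma_2\,\#^K\cdots\#^K\,\gamma_l\,\#^{\nu(q)}.\tag{2}$$
The image of a path is given by the same formula. Where a letter with target $q$ is followed by one with source $p\ne q$, the image has an *irregular gap*: a run of $K+\nu(q)-\nu(p)\neq K$ symbols $\#$ between two other symbols. Its length determines $q$.

Let $x,x'\in\Sigma^{d+1}$, and suppose that $h_s(x)$ is a prefix of $h_s(x')$. The word $x$ is too long to be a path, so its image has an irregular gap. The two images agree up to and including the symbol after the first such gap. Hence the longest initial paths of $x$ and $x'$ have the same source, output and target. By the claim they are equal, so $x$ and $x'$ begin with the same letter. Thus $h_s$ has delay $d$.

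*The words $W_i^\beta$.* Replace $a$ by $Q_i$ in $w_\beta$, and apply (2) with $p$ initial and $q$ final. Call the result $W_i^\beta$. Since $Q_i$ is nonempty and contains no $b$, we have $W_i^0\ne W_i^1$. Property 1 follows from the computation for the uniform assignment.

For Property 2, suppose that $h_s(v)=W_i^\beta$. This word has no irregular gap, so $v$ is a path. The first and last runs of $\#$ show that it leads from the initial state to the final one. Every step writes its own tag, and every tag in $W_i^\beta$ has the form $(j,i_j)$. Hence $v=v_i$, and $\beta=F(s[i])$.

Finally, encode the output symbols by binary blocks of one length $O(\log m)$. This preserves all the above properties. Since $K=O(m^{30})$, the images of the letters and the words $W_i^\beta$ have length $O(m^{31})$. The stated size bounds follow. □

### 4.4 The Lower Bounds

Call $n+k+\|h\|$ the *size* of a game. Both theorems below hold for a binary output alphabet. They hold if all rounds are generation rounds, and also if all are analysis rounds.

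For cautious students we need no assumption and no limit on the time.

**Theorem 4:** *For every integer $C\geq1$ there is a $d$ such that no cautious student learns the homomorphisms of delay $d$ within $O(\mathrm{size}^C)$ errors.*

**Proof:** Apply Theorem 3 to the conjunction of $r=42C+1$ variables, and let the target be $h_s$ with $s=0\cdots0$. For each increasing tuple $i$ the teacher presents $v_i$, or, for analysis, $W_i^0$.

Let $s'$ have ones exactly at the positions of $i$. Then $h_{s'}$ and $h_s$ give different answers in the round of $i$, and the same answers in all other rounds. So a cautious student must answer $\bot$ in that round, which is an error. It makes $\binom mr$ errors, while $\mathrm{size}^C=O(m^{r-1})$. □

For arbitrary students we assume that local pseudorandom generators with polynomial stretch exist, in the form used by Daniely and Vardi [5].

**Assumption:** *For every constant $\kappa>1$ there are $r$ and $F:\{0,1\}^r\to\{0,1\}$ with the following property. Choose $L=m^\kappa$ tuples $i^1,\dots,i^L$, each of $r$ distinct indices from $\{1,\dots,m\}$, uniformly and independently. Choose $s\in\{0,1\}^m$ uniformly. Then no probabilistic polynomial time algorithm, given the tuples, distinguishes $F(s[i^1]),\dots,F(s[i^L])$ from $L$ uniform bits with advantage more than $1/3$ for all large $m$.*

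**Theorem 5:** *Under the Assumption, for every integer $C\geq1$ there is a $d$ such that no polynomial time student learns the homomorphisms of delay $d$ within $O(\mathrm{size}^C)$ errors. In particular, injective homomorphisms cannot be learned in polynomial time with polynomially many errors.*

**Proof:** Take $F$ for $\kappa=42C+1$, and take $d$ from Theorem 3. Suppose that such a student exists. Given the tuples and bits $\beta_1,\dots,\beta_L$, we play the teacher. In round $l$ let $i=i^l$.

For generation, we present $v_i$ and declare $W_i^{\beta_l}$ to be the correct answer. For analysis, we present $W_i^0$, and declare the answer to be $v_i$ if $\beta_l=0$ and $\bot$ otherwise. We accept if the student keeps to its time bound and makes fewer than $L/4$ errors. This takes time polynomial in $m$.

If $\beta_l=F(s[i^l])$ for all $l$, the game is legal with target $h_s$. The student makes $O(m^{42C})=o(L)$ errors, so for large $m$ we accept.

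If the bits are uniform, then in each round the student errs with probability at least $1/2$, whatever happened before. So we accept with probability tending to 0. This contradicts the Assumption. □

## 5 Conclusions

Bounded lookahead is a restriction of the kind that Itai asked for. Under it, homomorphisms into arbitrary alphabets can be learned in polynomial time, and one graph serves both the speaker and the listener. By symmetry, the same is true when the delay is measured from right to left, as for suffix codes. Under a cryptographic assumption, uniqueness of the analysis does not suffice.

Three questions remain. Our lower bounds show that the exponent tends to infinity with $d$, but they are far from the linear growth in Theorem 1. The lower bounds for analysis depend on the possibility that a presented word has no analysis, and we do not know whether Theorem 5 holds for a listener who hears only correct words. Finally, we do not know whether the number of errors can be bounded in terms of $n$ alone, even for prefix codes.
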